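# A FINITE-DIMENSIONAL TEST FOR IDENTITIES INVOLVING MATRIX FUNCTIONS AND WIENER-HOPF FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider formulas built from square matrices of a common order by forming linear combinations, assembling block matrices, and applying holomorphic matrix functions. They include products, inverses, exponentials, square roots, and the minimal nonnegative solutions of Riccati equations associated with nonsingular M-matrices, nested in any way. Assume that such a formula is defined when all its arguments are zero. We prove that if it vanishes near this point for matrices of one explicit order, then in every order it vanishes on the connected component of its domain that contains this point. The test order is doubly exponential in a polynomial of the size of the formula, and is independent of the functions and constants that occur. In particular, an identity for Wiener-Hopf factors whose terms are defined for all nonsingular M-matrices needs to be checked in only one order. Validity near the origin in all orders is decidable when the constants are algebraic and the functions have differentially algebraic Taylor series with algebraic coefficients.

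**Key words.** nonsymmetric algebraic Riccati equations, M-matrices, Wiener-Hopf factorization, matrix functions, matrix identities, generic matrices

**AMS subject classifications.** 15A24, 15A16, 16R20, 47A60, 60J27

## 1. Introduction

The Wiener-Hopf factorization of a finite Markov chain was first obtained by probabilistic methods [3, 12]. Guo [6] made it a theorem about M-matrices. Let

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix},\qquad H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix},$$

where $K$ is a nonsingular M-matrix. The Riccati equations

$$SCS-SD-AS+B=0,\qquad SBS-SA-DS+C=0 \tag{1.1}$$

have minimal nonnegative solutions $S_1$ and $S_2$, respectively, and

$$H\begin{pmatrix}I&S_2\\S_1&I\end{pmatrix}=\begin{pmatrix}I&S_2\\S_1&I\end{pmatrix}\begin{pmatrix}G_1&0\\0&-G_2\end{pmatrix}. \tag{1.2}$$

Here $G_1=D-CS_1$ and $G_2=A-BS_2$ are nonsingular M-matrices, and the matrix containing $S_1,S_2$ is nonsingular [6, Theorems 4.1 and 4.2].

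One motivation for [6] was the remark in [3] that no proof of the factorization avoiding probability was available. The same difficulty comes back with each new formula in this subject. Such formulas involve $S_1$, $S_2$, exponentials of $G_1$ and $G_2$, other matrix functions, and sometimes further Riccati equations whose coefficients are built from these. A simple example, for $A=D$ and $B=C$, is

$$\big((A-B)(A+B)\big)^{1/2}(I-S_1)=(A-B)(I+S_1).$$

These identities hold for matrices of every order, and they are proved one at a time. We ask whether a general method exists. Checking small orders is not enough, since for each $d$ there is a nonzero noncommutative polynomial that vanishes on all matrices of order $d$ [2]. We will show that the size of the formula determines an order that is enough.

A *program* with $k$ steps of order $N\ge2$ in the variables $X=(X_1,\dots,X_g)$ is a sequence of assignments

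$$Y_i=h_i(L_i),\qquad i=1,\dots,k. \tag{1.3}$$

The function $h_i$ is holomorphic on an open set $\Omega_i\subset\mathbb C$, which need not be connected. The argument $L_i$ is an $N\times N$ block matrix. Each of its blocks is a fixed complex linear combination of $I$, the $X_a$, and the blocks of $Y_1,\dots,Y_{i-1}$. The *output* $F$ is a designated block of $Y_k$.

An inverse takes one step. So does a product $PQ$, which is the corner of the square of a block matrix with $P,Q$ on its superdiagonal. An argument with fewer than $N$ block rows can be bordered by $\zeta I$, with $\zeta\in\Omega_i$. The difference of two results is obtained by a step with $h(z)=z$.

The same program can be run on matrices of any order $d$. Its domain is the open set of complex tuples for which $\sigma(L_i)\subset\Omega_i$ for all $i$. We assume that the program is *defined at the origin*, that is, the zero tuple is in the domain. Any scalar tuple can be moved to the origin by a shift. Let $\mathcal V_d$ be the connected component of the domain in order $d$ that contains the origin.

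**THEOREM 1.1.** *Let $F$ be the output of a program with $k$ steps of order $N$ that is defined at the origin, and let*

$$d_0=d_0(k,N)=N^{34^{\,k(kN+1)}}.$$

*If $F$ vanishes on a nonempty open set of real tuples in $\mathcal V_{d_0}$, then $F$ vanishes on $\mathcal V_d$ for every $d$.*

For rational formulas, results of this type have a long history. Rational identities were studied by Amitsur [1], and an algorithm for recognizing them is given in [4]. Explicit test orders can be found in [5, 8, 17]. For a rational formula defined at the origin, the first nonzero Taylor coefficient has degree bounded by the size of the formula [14], so nilpotent test matrices suffice. No such degree bound holds for (1.3), as $h(z)=z^n$ shows.

Matrix substitution has also been proposed for algebraic series in noncommuting variables. Makarov [10] explains that a computable test order is the missing step. Theorem 1.1 supplies one for those series that can be built from matrix functions, whether or not they are algebraic. We are not aware of a published bound for formulas with nonrational matrix functions.

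The proof uses block triangular substitutions, a standard device for noncommutative functions [9]. At such a substitution, the poles of $(zI-L_i)^{-1}$ come from the diagonal blocks. By cancelling these poles, we express a long substitution through shorter ones, simultaneously for all $z$ and hence for all $h_i$. Shortening by linear dependence goes back to Schützenberger [14]. The divisibility of generic ranks used in Section 3, and the idea of enlarging the order until an integer invariant stops changing, appear for linear pencils in [8]. The new points are Lemma 2.1 and Proposition 4.1, which carry the shortening through nested functions.

A tuple of matrices is *generic* if its entries are independent commuting indeterminates. We will need two classical facts about polynomial identities (see [13]); the first is due to Amitsur.

**THEOREM 1.2.** (1) *The value of a noncommutative polynomial at a generic tuple is either zero or nonsingular.*

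(2) *A domain that satisfies a polynomial identity is an Ore domain.*

## 2. Power series and test series

In this section, we replace the output of a program by a power series and introduce the substitutions on which it will be tested.

Let $x_1,\dots,x_g$ be noncommuting indeterminates. A *series* is a formal sum $f=\sum_w f_ww$ over the words in these indeterminates, with complex scalar or matrix coefficients. Let $L$ be an $N\times N$ series with constant term $L_0$. If $h$ is holomorphic near $\sigma(L_0)$, we define, coefficient by coefficient,

$$h(L)=\frac1{2\pi i}\oint h(z)(zI-L)^{-1}\,dz. \tag{2.1}$$

A program defined at the origin then produces series $L_i$, $Y_i$, and $F$. By Cauchy's formula, their values at a generic tuple are the Taylor expansions at the origin of the corresponding matrix functions. Thus it suffices to prove that $F$ is the zero series if it vanishes at a generic tuple of order $d_0$.

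The coefficients of degree at most $n$ in $(zI-L)^{-1}$ have denominators dividing $\det(zI-L_0)^{n+1}$. By Hermite interpolation, therefore,

$$h(L)\text{ agrees with a polynomial in }L\text{ up to any prescribed degree.} \tag{2.2}$$

Fix an order $d$, to be chosen in Section 3. For $\nu=1,2,\dots$, take a generic tuple $X^{(\nu)}$ of order $d$ and vectors $u^{(\nu)},v^{(\nu)}$ of length $d$, all entries being independent indeterminates. Let $\mathcal O$ be the ring of complex formal power series involving finitely many of these indeterminates. Let $\mathbb K$ be its field of fractions.

A *test series* is a sum $t=\sum_w t_ww$ with $t_w\in\mathcal O$, involving finitely many indeterminates in all, such that the order of vanishing of $t_w$ tends to infinity with the length of $w$. Test series form a ring that contains the words. For a series $f$, the sum

$$\langle f,t\rangle=\sum_w f_wt_w$$

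converges in $\mathcal O$, entry by entry.

A *system of size $n$* is a triple $(u,X,v)$ of the following kind. The vectors $u,v$ are in $\mathcal O^n$. The tuple $X$ consists of block upper triangular $n\times n$ matrices over $\mathcal O$ without constant terms, and its diagonal blocks are among the tuples $X^{(\nu)}$. Repetitions are allowed. The system defines a test series by $t_w=u^TX^wv$, where $X^w$ is the product specified by $w$. For scalar $f$ we then have $\langle f,t\rangle=u^Tf(X)v$.

Linear combinations over $\mathcal O$ of such test series are obtained from direct sums of systems. The product of the test series of $(u',X',v')$ and $(u'',X'',v'')$ has the system

$$u=\begin{pmatrix}u'\\0\end{pmatrix},\qquad X_a=\begin{pmatrix}X'_a&v'u''^TX''_a\\0&X''_a\end{pmatrix},\qquad v=\begin{pmatrix}v'u''^Tv''\\v''\end{pmatrix}. \tag{2.3}$$

In both constructions the sizes add and the diagonal blocks are retained.

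The test series $t^{(\nu)}$ of $(u^{(\nu)},X^{(\nu)},v^{(\nu)})$ will be called a *sample*. A *chain of length $j$* is a product of $j$ distinct samples. It has a system of size $jd$. The coefficient of

$$\prod_{\nu=1}^j u_1^{(\nu)}\big(X^{(\nu)}_{a_\nu}\big)_{11}v_1^{(\nu)}$$

in $\langle f,t^{(1)}\cdots t^{(j)}\rangle$ is the coefficient of $x_{a_1}\cdots x_{a_j}$ in $f$. Hence a series that vanishes on all chains, including the empty one, is zero.

We say that $t$ *screens* $f$ if $\langle f,\alpha t\beta\rangle=0$ for all nonempty words $\alpha,\beta$. In that case $t'tt''$ also screens $f$, for any test series $t',t''$. Every test series screens every series of degree at most one.

For an $N\times N$ series $L$, write

$$R=(zI-L)^{-1}=\sum_{j\ge0}z^{-j-1}L^j,$$

and pair it with test series term by term. If $t$ has the system $(u,X,v)$, then

$$\langle R,t\rangle=(I\otimes u)^T(zI-L(X))^{-1}(I\otimes v),$$

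which is a strictly proper rational matrix over $\mathbb K$. We denote the test series of $(u,X,e_a)$ and $(e_b,X,v)$ by $t^{\to a}$ and $t^{b\to}$, where $e_a,e_b$ are unit vectors.

**LEMMA 2.1.** *Let $t$ have the system $(u,X,v)$, and assume that $t$ screens $L$. Put $Q_{ab}=(I\otimes e_a)^T(zI-L(X))(I\otimes e_b)$. Then, for all test series $\alpha,\beta$,*

$$\langle R,\alpha t\beta\rangle=\sum_{a,b}\langle R,\alpha t^{\to a}\rangle\,Q_{ab}\,\langle R,t^{b\to}\beta\rangle. \tag{2.4}$$

*Proof.* By linearity and convergence, we may assume that $\alpha,\beta$ are words. Since $R=R(zI-L)R$, the coefficient of $\alpha w\beta$ in $R$ is a sum over the factorizations of this word into three parts.

The terms whose first part is shorter than $\alpha$ add up to zero, because $(zI-L)R=I$ has zero coefficients on nonempty words. Likewise, the terms whose last part is shorter than $\beta$ add up to zero.

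In a term with both properties, the middle part is $\alpha'w\beta'$ with $\alpha',\beta'$ nonempty. Since $t$ screens $L$, these terms give zero after multiplication by $t_w$ and summation over $w$.

By inclusion and exclusion, only the terms with neither property remain. They give

$$\sum_{w_1,w_2,w_3}R_{\alpha w_1}(zI-L)_{w_2}R_{w_3\beta}\;u^TX^{w_1}X^{w_2}X^{w_3}v,$$

which is the right side of (2.4). □

## 3. Constant and moving eigenvalues

Some eigenvalues of $L(X)$ may be independent of $X$. We now choose $d$ so that the poles produced by these eigenvalues do not grow with the length of a chain, over the range of lengths that we need.

Let $L$ be an $N\times N$ series and let $\Xi$ be a generic tuple of order $e$. Write

$$\det(zI-L(\Xi))=\pi_e(z)\,\chi_e(z;\Xi),$$

where $\pi_e\in\mathbb C[z]$ is monic and $\chi_e$ has no root in $\mathbb C$. The coefficients of $\chi_e$ are power series in the entries of $\Xi$. Setting $\Xi=0$ shows that the roots of $\pi_e$ are eigenvalues of $L_0$. We put

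$$a(e)=\frac{\deg\pi_e}{e},\qquad \pi(z)=\det(zI-L_0)^N.$$

**LEMMA 3.1.** *The rank of the value at $\Xi$ of any matrix series is a multiple of $e$. Moreover, $a(e)\in\{0,\dots,N\}$, and the polynomial $\pi\chi_e$ annihilates $L(\Xi)$.*

*Proof.* Let $f$ be a scalar series with $f(\Xi)\ne0$. The lowest nonzero homogeneous part of $f(\Xi)$ is nonsingular by Theorem 1.2 (1), so $f(\Xi)$ is nonsingular. The matrices $f(\Xi)$ thus form a domain, which satisfies the polynomial identities of $e\times e$ matrices. By Theorem 1.2 (2), they generate a division ring of $e\times e$ matrices. Gaussian elimination over this ring proves the first assertion.

For $\zeta\in\mathbb C$, the kernels of the powers of $L(\Xi)-\zeta I$ therefore have dimensions in $\{0,e,\dots,Ne\}$. So the multiplicity of $\zeta$ is a multiple of $e$, and its Jordan blocks have size at most $N$. The other assertions follow. □

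**LEMMA 3.2.** (1) *The polynomials $\pi$ and $\chi_d(z;X^{(\nu)})$, $\nu=1,2,\dots$, are pairwise coprime over $\mathbb K$.*

(2) *If $e=jd$, then $a(e)\le a(d)$. Suppose that equality holds, and that $t$ has a system of size $e$ with diagonal blocks $X^{(\nu_1)},\dots,X^{(\nu_j)}$. Then*

$$\pi(z)\prod_{i=1}^j\chi_d(z;X^{(\nu_i)})\;\langle R,t\rangle$$

*is a polynomial matrix.*

*Proof.* No $\chi_d(z;X^{(\nu)})$ has a complex root, so each is coprime to $\pi$. For $\nu\ne\nu'$, set $X^{(\nu')}=0$ in the resultant of the two corresponding polynomials. Up to sign, the result is a product of values $\chi_d(\zeta;X^{(\nu)})$ with $\zeta\in\mathbb C$. It is nonzero, which proves (1).

Let $X$ be the tuple of a system of size $e$. Its entries have no constant terms, so it can be substituted for $\Xi$. Block triangularity gives

$$\pi_e(z)\chi_e(z;X)=\pi_d(z)^j\prod_i\chi_d(z;X^{(\nu_i)}).$$

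Thus $\pi_e$ divides $\pi_d^j$, and $a(e)\le a(d)$. If equality holds, then $\chi_e(z;X)=\prod_i\chi_d(z;X^{(\nu_i)})$. By Lemma 3.1 and the same substitution, $\pi(z)\chi_e(z;X)$ annihilates $L(X)$. Its product with $(zI-L(X))^{-1}$ is therefore a polynomial. □

Let $a_i$ be the function $a$ for the series $L_i$ in (1.3). We call $d$ *stable* if $a_i(e)=a_i(d)$ for all $i$ and all multiples $e$ of $d$ with $Ne\le(Nd)^{34^k}$.

**LEMMA 3.3.** *There is a stable $d$ with $(Nd)^{34^k}\le d_0$.*

*Proof.* Start with $d=1$. If $d$ is not stable, replace it by a multiple $e$ that violates the definition. No $a_i$ increases, and at least one decreases by an integer. Since $0\le\sum_i a_i\le kN$, there are at most $kN$ replacements. Each replacement raises $Nd$ to a power at most $34^k$. The final value therefore satisfies $Nd\le N^{34^{k^2N}}$. □

## 4. Shortening of chains

A *reduction of size $n$* is a test series that has a system of size $n$ and is of the form

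$$Z=c\mu+(\text{an }\mathcal O\text{-linear combination of chains shorter than }\mu).$$

Here $0\ne c\in\mathcal O$, and $\mu$ is a nonempty chain of length at most $n/d$. A single sample is a reduction of size $d$. The next result takes a reduction through one step of a program.

**PROPOSITION 4.1.** *Let $Z$ be a reduction of size $n$ that screens the $N\times N$ series $L$, and put $r=Nn$. Assume that $a(e)=a(d)$ for every multiple $e$ of $d$ with $Ne\le r^{34}$. Then there is a reduction $Z'$ of size $n'$, with $Nn'\le r^{34}$, that screens every series screened by $Z$ and satisfies*

$$\langle h(L),\alpha Z'\beta\rangle=0 \tag{4.1}$$

*for all words $\alpha,\beta$ and all $h$ holomorphic near $\sigma(L_0)$.*

*Proof.* Note that $r\ge N\ge2$. We divide the proof into four parts.

(i) *Paths.* The system of $Z$ and its coefficients involve only finitely many samples. Divide all samples into groups of equal size, indexed by $s=0,1,2,\dots$, so that group $0$ contains these samples. Let $Z_s$ be the copy of $Z$ in group $s$. Each $Z_s$ screens whatever $Z$ screens. A permutation of the groups acts on $\mathbb K(z)$ as an automorphism and permutes the $Z_s$.

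A *path of length $j\ge2$* is a sequence $\gamma=s_1\cdots s_j$ of distinct indices. Its *interior* is $\{s_2,\dots,s_{j-1}\}$. Only paths of length at most $2r^9$ will be used. Put $Z_\gamma=Z_{s_1}\cdots Z_{s_j}$, and let $W(\gamma)$ be the $r\times r$ matrix whose $(b,a)$ block is

$$\big\langle R,\;Z_{s_1}^{b\to}Z_{s_2}\cdots Z_{s_{j-1}}Z_{s_j}^{\to a}\big\rangle.$$

Let $Q_s$ be the polynomial matrix $(Q_{ab})$ of Lemma 2.1 for $Z_s$. Applying that lemma at an interior index gives

$$W(\gamma s\gamma')=W(\gamma s)\,Q_s\,W(s\gamma'). \tag{4.2}$$

Applying it at both endpoints gives

$$\langle R,\alpha Z_\gamma\beta\rangle=U\,W(\gamma)\,V, \tag{4.3}$$

where $U,V$ depend only on $\alpha$, $\beta$, and the endpoints of $\gamma$.

Let $\psi_s$ be the product of the polynomials $\chi_d(z;X^{(\nu)})$ over the diagonal blocks of the system of $Z_s$, counted with repetition. Then $\deg\psi_s\le r$. By Lemma 3.2 (1), the polynomials $\pi,\psi_0,\psi_1,\dots$ are pairwise coprime.

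The blocks of $W(\gamma)$ come from systems of size $jn$, and $Njn\le2r^{10}\le r^{34}$. By Lemma 3.2 (2),

$$W(\gamma)\text{ is strictly proper, with denominator dividing }\pi\psi_{s_1}\cdots\psi_{s_j}. \tag{4.4}$$

Write $[W]_s$ for the part of the partial fraction expansion of $W$ that belongs to $\psi_s$.

(ii) *The poles at an interior index.* For distinct $p,s,q$, let $P_j(p,s,q)$ be the $\mathbb K$-linear span of the matrices $[W(\gamma)]_s$, where $\gamma$ runs from $p$ to $q$, has length at most $j$, and has $s$ in its interior.

These spaces increase with $j$, and $P_2=0$. Their dimensions are at most $r^3$ by (4.4), and are independent of $(p,s,q)$ by symmetry. Hence there is an $\ell$ with $3\le\ell\le r^3+3$ such that $P_\ell=P_{\ell-1}$ for all triples.

We claim that

$$[W(\gamma)]_s\in P_{\ell-1}(p,s,q) \tag{4.5}$$

for every path $\gamma$ from $p$ to $q$ with $s$ in its interior.

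If $\gamma$ has length at least $\ell$, choose a consecutive subpath $\delta$ of length $\ell$ with $s$ in its interior. Then $[W(\delta)]_s$ is a linear combination of matrices $[W(\delta')]_s$, where the $\delta'$ are shorter paths through $s$ with the same endpoints as $\delta$. By applying a permutation that fixes the indices of $\delta$, we can arrange that all other indices of the $\delta'$ lie outside $\gamma$.

By (4.2) and (4.4), $W(\gamma)$ is obtained from $W(\delta)$ by multiplying on both sides by matrices whose denominators are coprime to $\psi_s$. So $[W(\gamma)]_s$ is a linear combination of the corresponding matrices for the shorter paths in which $\delta$ is replaced by $\delta'$. Induction on the length proves (4.5).

(iii) *A linear relation.* Choose at most $r^3$ paths of length less than $\ell$ that give a basis of $P_{\ell-1}(0,2,1)$. Let $T$ consist of $0$, $1$, and all indices other than $2$ in these paths. Then

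$$|T|\le r^3(r^3-1)+2\le r^6.$$

For $s\notin T$, interchange $2$ and $s$. This gives at most $r^3$ paths that yield a basis of $P_{\ell-1}(0,s,1)$ and use only indices in $T\cup\{s\}$. Call them the *short paths for $s$*.

Put $E=r^4+r^9$. For each $j=\ell,\dots,\ell+E$, choose a path $\gamma_j$ of length $j$ from $0$ to $1$ whose interior avoids $T$. These lengths are at most $2r^9$.

By (4.5), for each interior index $s$ of $\gamma_j$ we can cancel $[W(\gamma_j)]_s$ by subtracting a linear combination of the matrices $W$ of the short paths for $s$. This creates no poles belonging to any other index outside $T$. After all these subtractions, the remainder is strictly proper, with denominator dividing $\pi\prod_{s\in T}\psi_s$.

All $E+1$ remainders thus lie in one space of dimension at most $r^2(N^2+r|T|)\le E$. They are linearly dependent over $\mathbb K$. Clearing denominators in the coefficients, we obtain

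$$\sum_\gamma c_\gamma W(\gamma)=0,\qquad c_\gamma\in\mathcal O, \tag{4.6}$$

where all paths run from $0$ to $1$. The $\gamma_j$ have distinct lengths and are longer than all short paths. Hence (4.6) has a unique longest path with a nonzero coefficient.

(iv) *The new reduction.* Put $Z'=\sum_\gamma c_\gamma Z_\gamma$. Different $Z_s$ use disjoint samples, so $Z'$ is a linear combination of chains. It has a unique longest chain, namely the product of the longest chains of the $Z_s$ along the longest path. The coefficient of this chain is nonzero.

There are at most $2r^9$ remainders. Each involves at most $2r^{12}$ paths, and each path has length at most $2r^9$. By (2.3), $Z'$ has a system of size $n'\le8r^{30}n$, and its longest chain has length at most $n'/d$. Thus $Z'$ is a reduction, and $Nn'\le8r^{31}\le r^{34}$.

Each $Z_\gamma$ has $Z_0$ as a factor, so $Z'$ screens every series screened by $Z$. Finally, (4.3) and (4.6) give $\langle R,\alpha Z'\beta\rangle=0$. This means that $\langle L^j,\alpha Z'\beta\rangle=0$ for all $j\ge0$. Now (4.1) follows from (2.2). □

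We can now prove the main result.

*Proof of Theorem 1.1.* By the identity theorem, $F$ vanishes on $\mathcal V_{d_0}$. So the series $F$ vanishes at a generic tuple of order $d_0$. Bordering with zeros shows that it vanishes on every test series with a system of size at most $d_0$, and that its constant term is zero.

Choose $d$ as in Lemma 3.3. A single sample screens $1,x_1,\dots,x_g$, and hence $L_1$. Apply Proposition 4.1 successively to $L_1,\dots,L_k$. After $i$ applications we have a reduction of size $n$ with $Nn\le(Nd)^{34^i}$. It screens $Y_1,\dots,Y_i$ and all series of degree at most one, and therefore screens $L_{i+1}$. Stability of $d$ supplies the remaining hypothesis at each step.

We end with a reduction $Z=c\mu+\cdots$ of size at most $d_0$ such that $\langle F,Z\beta\rangle=0$ for every word $\beta$. The same equality then holds for every test series $\beta$. Let $m$ be the length of $\mu$. Since $md\le d_0$, the series $F$ vanishes on all chains of length at most $m$.

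Suppose that $j>m$ and that $F$ vanishes on all chains shorter than $j$. Let $\beta$ be a chain of length $j-m$ whose samples do not occur in $Z$. Then

$$0=\langle F,Z\beta\rangle=c\,\langle F,\mu\beta\rangle.$$

So $F$ vanishes on one chain of length $j$ and, by symmetry, on all of them. By induction $F$ vanishes on every chain, and is the zero series. Hence $F$ vanishes near the origin in every order, and thus on every $\mathcal V_d$. □

*Remark 4.1.* Suppose that a program is defined at a tuple $X^0$ of order $n_0$, but perhaps not at the origin. Write $X_a$ as $X_a^0\otimes I$ plus an $n_0\times n_0$ block matrix of new variables. We obtain programs of order $Nn_0$ defined at the origin. Therefore, if the output vanishes near $X^0\otimes I_j$ for $j=d_0(k,Nn_0)$, then it does so for every $j$.

*Remark 4.2.* Transposes, which occur in time reversal and in symmetric Riccati equations, can be allowed as inputs at the price of doubling the test order. Suppose that $F(X,X^T)=0$ for small real tuples of order $2d_0$. The same holds for small complex tuples. Since $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ is congruent to $I$ over $\mathbb C$, a similarity gives $F(X,JX^TJ)=0$. Taking $X_a=\operatorname{diag}(X_a',X_a''^T)$, we find that $F(X',X'')=0$ for independent small tuples of order $d_0$. Theorem 1.1 now applies.

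## 5. Identities for Wiener-Hopf factors

We return to (1.1) and (1.2). To allow structured coefficients, let

$$K(X)=K_0\otimes I-\sum_{a=1}^gK_a\otimes X_a,$$

where $K_0$ is a nonsingular M-matrix with a fixed $2\times2$ partition and $K_a\ge0$. Let $\mathcal M_d$ be the set of entrywise nonnegative tuples of order $d$ for which $K(X)$ is a nonsingular M-matrix.

With $K_0=I_2$ and the four matrix units as the $K_a$, this gives, up to a positive factor, every nonsingular M-matrix for which $A$ and $D$ have the same order. Unequal orders can be brought to this form by bordering $K$ with an identity block, which borders $S_1$ and $S_2$ with zeros.

The factors are computed by a program, through the spectral projector used in the sign function method [7, 11]. Let $h$ equal $1$ on the open right half-plane and $0$ on the open left half-plane. By (1.2), $I-S_2S_1$ is nonsingular and

$$h(H)=\begin{pmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{pmatrix}=\begin{pmatrix}I\\S_1\end{pmatrix}(I-S_2S_1)^{-1}\begin{pmatrix}I&-S_2\end{pmatrix}.$$

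Hence

$$S_1=P_{21}P_{11}^{-1},\qquad S_2=-P_{11}^{-1}P_{12}. \tag{5.1}$$

Each minimal solution takes three steps, and these steps are defined throughout $\mathcal M_d$. The same steps can be applied to any intermediate result that is a nonsingular M-matrix. Programs can therefore contain Riccati equations whose coefficients depend on earlier solutions and on matrices such as $e^{-yG_1}$.

**THEOREM 5.1.** *Let $F$ be the output of a program with $k$ steps of order $N$ that is defined on $\mathcal M_d$ for every $d$. If $F$ vanishes on a nonempty open subset of $\mathcal M_{d_0}$, then it vanishes on $\mathcal M_d$ for every $d$.*

*Suppose in addition that $F(X)=\Phi(X,S_1,S_2)$ on $\mathcal M_d$. Let $X^*\ge0$ be such that $K(X^*)$ is an irreducible singular M-matrix, with minimal solutions $S_1^*,S_2^*$. If $\Phi$ is continuous at $(X^*,S_1^*,S_2^*)$, then it vanishes there.*

*Proof.* If $X\in\mathcal M_d$, then $\tau X\in\mathcal M_d$ for $0\le\tau\le1$, by [6, Theorem 1.2]. Thus $\mathcal M_d\subset\mathcal V_d$, and the first assertion follows from Theorem 1.1.

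By the Perron-Frobenius theory, $\tau X^*\in\mathcal M_d$ for $0\le\tau<1$. By [6, Theorem 2.4], the minimal solutions at $\tau X^*$ increase with $\tau$ and are bounded by $S_1^*,S_2^*$. Their limits are nonnegative solutions at $X^*$, so they equal $S_1^*,S_2^*$ by minimality. The second assertion follows by continuity. □

The second assertion includes the critical case, in which $H$ has a double zero eigenvalue. Note also that $d_0$ does not depend on any constants. An identity containing a level $y$ or a Laplace transform variable therefore has the same test order for all admissible values of these parameters.

## 6. Deciding identities, traces, and ranks

Theorem 1.1 reduces a question about all orders to one about finitely many commuting variables, where zero tests are available.

A power series is *differentially algebraic* if it satisfies a nonzero polynomial differential equation. We take such a series to be specified by an equation and enough initial coefficients. We use the following results of van der Hoeven [15, 16]. Over an effective field of characteristic zero, these series belong to a class of multivariate power series with an effective zero test. The class is effectively closed under ring operations, division by units, composition, and Weierstrass division.

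**THEOREM 6.1.** *Consider programs defined at the origin whose linear combinations have algebraic coefficients. Assume that, at each eigenvalue of $L_i(0)$, the Taylor series of $h_i$ is a given differentially algebraic series with algebraic coefficients. Then it is decidable whether the output vanishes on $\mathcal V_d$ for every $d$.*

*Proof.* We work over the algebraic numbers and run the program at a generic tuple $\Xi$ of order $d_0$. Suppose that the entries of $L=L_i(\Xi)$ have been computed in the class above.

Weierstrass preparation, a special case of Weierstrass division, splits $\det(zI-L)$ into monic factors, one for each distinct eigenvalue of $L_i(0)$. Weierstrass division gives the remainder of $h_i$ modulo each factor. The pairwise resultants of the factors are units. So the Chinese remainder theorem gives a polynomial $p$, with coefficients in the class, that has all these remainders. By the Cayley-Hamilton theorem, $h_i(L)=p(L)$.

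We can thus compute the entries of $F(\Xi)$ and test whether they are zero. Theorem 1.1 completes the proof. □

The hypotheses cover rational operations, principal roots, and the steps in (5.1), with algebraic data. They also cover exponentials of arguments that are nilpotent at the origin and logarithms of arguments that are unipotent there.

The next result applies to trace identities and, through the logarithm, to determinant identities.

**COROLLARY 6.2.** *Let $F$ be the output of a program with $k$ steps of order $N$ defined at the origin, and put $d_1=d_0(2k+1,2N)$. If $\operatorname{tr}F=0$ on $\mathcal V_{d_1}$, then $\operatorname{tr}F=0$ on $\mathcal V_d$ for every $d$.*

*Proof.* The Fréchet derivative $h'(L)[M]$ is the upper right block of $h\left(\begin{smallmatrix}L&M\\0&L\end{smallmatrix}\right)$; see [7]. Cauchy's formula gives

$$\operatorname{tr}\big(M\,h'(L)[E]\big)=\operatorname{tr}\big(h'(L)[M]\,E\big).$$

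Apply this to the steps in reverse order. The derivative of $\operatorname{tr}F$ in the direction $E$ becomes $\sum_a\operatorname{tr}(F_aE_a)$, where each $F_a$ is computed by $2k+1$ steps of order $2N$ with the same domain as $F$.

The $F_a$ vanish on $\mathcal V_{d_1}$, and hence on every $\mathcal V_d$. So $\operatorname{tr}F$ is constant on $\mathcal V_d$. It equals $d$ times the constant term of $F$, which is zero. □

For linear pencils, the following statement holds with much better bounds [5, 8].

**COROLLARY 6.3.** *For a program defined at the origin, let $d\rho(d)$ be the largest rank of $Y_k$ on $\mathcal V_d$. Then $\max_d\rho(d)$ is attained at an order bounded by a computable function of $k$ and $N$.*

*Proof.* By Lemma 3.1, $\rho(d)$ is an integer at most $N$. Direct sums show that $\rho(jd)\ge\rho(d)$.

Given $d$, elimination over the division ring in that lemma gives a $\rho(d)\times\rho(d)$ block submatrix of $Y_k$ that is nonsingular at some $X^0\in\mathcal V_d$. The blocks of its Schur complement are outputs of programs defined at $X^0$, whose size is bounded in terms of $k$ and $N$. Let $j_0$ be the test multiplier given for them by Remark 4.1.

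If $\rho(j_0d)=\rho(d)$, then the Schur complement vanishes near $X^0\otimes I_{j_0}$, and hence near every $X^0\otimes I_j$. It follows that $\rho(e)\le\rho(ed)=\rho(d)$ for all $e$. Otherwise we replace $d$ by $j_0d$. Starting from $d=1$, there are at most $N$ replacements. □

*Example 6.1.* The test order must grow with the size of the program. Index the rows and columns of $L$ by the subsets of $\{1,\dots,2d\}$. For $a\notin I$, put $(-1)^{|\{b\in I:\,b>a\}|}x_a$ in position $(I,I\cup\{a\})$, and put zeros elsewhere. The entry of $h(L)$, with $h(z)=1/(1-z)$, from the empty set to the full set is the standard polynomial of degree $2d$. It is nonzero and vanishes in order $d$ [2]. Here $k=1$ and $N=4^d$, so any valid test order exceeds $\frac12\log_2N$.

There is a large gap between this lower bound and $d_0$, and Theorem 6.1 does not give a practical algorithm. If the scalar order is already stable, the proof gives the smaller test order $N^{34^k}$. We have not proved a polynomial bound for fixed $k$ in general. Our results also do not cover identities that hold only for singular $K$, or general quadratic matrix equations whose solutions cannot be expressed by matrix functions.
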